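# Threshold Selection and Hysteresis in Self-Learning Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long-run behavior of the self-learning threshold policy of Goldsztajn, Borst, van Leeuwaarden, Mukherjee and Whiting, which dispatches Poisson arrivals with exponential durations to $n$ infinite-server pools. The policy has a parameter $\alpha\in(0,1)$, which we keep fixed, and is meant to learn the threshold $\lfloor\lambda\rfloor$, where $\lambda$ is the load per pool. Its fluid model can have several equilibrium thresholds, and we determine which one prevails in steady state. There are critical loads $\lambda_1^*<\lambda_2^*<\cdots$ such that the stationary threshold converges to $m$ as $n\to\infty$ whenever $\lambda_m^*<\lambda<\lambda_{m+1}^*$. The gap $m-\lambda_m^*$ always exceeds $(1-\alpha)/2$. Hence, for every $\alpha$ there are intervals of loads where the many-server and long-time limits do not commute and the steady state is unbalanced. The gap is at most $(1-\alpha)/(2\alpha)$ if $\alpha\ge1/2$, and it tends to this value as $m\to\infty$ for every $\alpha$. When $\lambda$ diverges with $n$, at most polynomially, we prove that the threshold follows the average occupancy with a hysteresis loop of width $(1-\alpha)/\alpha$. If $\lambda/n$ has a finite positive limit, this yields explicit limits for the stationary law and the update rates of the threshold.

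## 1 Introduction

Consider a dispatcher that must spread tasks evenly over $n$ server pools without knowing the load $\lambda$ per pool. Goldsztajn et al. [7] showed that a threshold rule achieves this as $n\to\infty$ if the threshold is $\lfloor\lambda\rfloor$, and they proposed a scheme for learning that value. The scheme raises the threshold when essentially all pools are above it. It lowers the threshold when a fraction $1-\alpha$ of the pools is below it.

On the fluid scale the threshold always settles, but its final value can depend on the initial state. If $\lambda$ is slightly smaller than an integer, then both $\lfloor\lambda\rfloor$ and $\lceil\lambda\rceil$ are equilibria. A finite system, however, is ergodic and forgets its initial state. This raises the question of which threshold the scheme has learned after it has run for a very long time.

The answer depends on a competition between two rare events: the fluctuation that raises the threshold to a given level, and the fluctuation that lowers it again. We show that this competition produces a sharp transition strictly below each integer, and we locate it. For large pools the outcome is simple. If $1\ll\lambda\ll n$, then the scheme learns
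$$
\left\lfloor \lambda+\frac{1-\alpha}{2\alpha}\right\rfloor
$$
instead of $\lfloor\lambda\rfloor$, provided that the expression inside the floor stays away from the integers.

### 1.1 Main contributions

All results concern Poisson arrivals, exponential durations and a fixed $\alpha\in(0,1)$.

- For every fixed load outside a discrete set of critical loads $\lambda_m^*$, the stationary threshold concentrates on a single value, exponentially fast in $n$. We identify this value and the limiting distribution of the load.

- We prove that $m-\lambda_m^*>(1-\alpha)/2$ and that $m-\lambda_m^*\to(1-\alpha)/(2\alpha)$. If $\alpha\ge1/2$, then this limit is also an upper bound for every $m$. Thus no fixed $\alpha$ is optimal at all loads. On the other hand, every $\alpha\ge1/2$ selects $\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil$ at all noncritical loads, without an a priori bound on $\lambda$.

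- When $\lambda$ diverges at most polynomially with $n$, the threshold updates are asymptotically determined by the total number of tasks, through a hysteresis rule. When $\lambda/n$ has a finite positive limit the threshold does not settle, and we compute its limiting stationary law and update rates.

### 1.2 Related work

For fixed $\alpha$, the best previous result known to us is [7, Theorem 6 and Proposition 6]: at a noninteger load, the fluid threshold settles somewhere between $\lfloor\lambda\rfloor$ and $\lambda/\alpha$. This led to the recommendation $\alpha>\lambda_{\max}/(\lambda_{\max}+1)$, where $\lambda_{\max}$ is a known bound on the load. Later work lets $1-\alpha$ vanish as $n$ grows. In that regime, [5] proves optimality over finite horizons with time-varying demand, and [6] proves steady-state optimality for heterogeneous pools by an interchange of limits. We show that this interchange fails when $\alpha$ is fixed. All three papers keep the load per pool bounded.

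Multiple equilibria and metastability are classical in loss networks [1, 4, 11]. The auxiliary blocking system that we use is the rerouting model of Martirosyan and Robert [9] with equal service rates. Their paper also uses $M/M/1$ queues to describe a related network with large capacities, and such queues appear in our analysis of large pools. The switching rule that we obtain is a stack of relays in the sense of [8].

Selecting among equilibria by comparing exit costs is an idea of Freidlin and Wentzell [3], developed for mean-field jump processes by Borkar and Sundaresan [2]. The learning system lies outside the setting of [2], because its rates are discontinuous and a single arrival can change the dispatching rule. We apply [2] only to a regularized blocking system, and reach the learning system through couplings and flux estimates. For large pools we use a different argument, modeled on the strong maximum principle.

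### 1.3 Outline of the paper

Section 2 introduces the model and the blocking system. Section 3 treats fixed loads, and Section 4 treats loads that grow with $n$. The more technical proofs are given in Appendices A, B and C.

## 2 Model and learning scheme

Tasks arrive as a Poisson process of rate $n\lambda$ and have independent exponential durations of mean one. Let $X_i$ be the number of tasks in pool $i$, let $S:=\sum_iX_i$ and $u:=S/n$, and let $Q(j)$ be the number of pools with at least $j$ tasks. The threshold is $\ell\in\{0,1,\dots\}$. We define
$$
D_i:=(\ell-X_i)^+,\qquad N:=\#\{i:D_i>0\},\qquad \beta:=1-\alpha,\qquad w:=\frac{1-\alpha}{\alpha},
$$
and we call $D_i$ the *deficit* of pool $i$.

The policy of [7] assigns a task uniformly among the pools with a positive deficit. If there are none, it chooses uniformly among the pools with exactly $\ell$ tasks, and failing that, among all pools. After the assignment, the threshold increases by one if the arrival found the system in $\mathcal U$, and decreases by one if it found the system in $\mathcal D$, where
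$$
\mathcal U:=\{Q(\ell+1)\ge n-1\},\qquad \mathcal D:=\{N\ge\beta n\}.
$$
We assume throughout that $\beta n\ge3$ and $n\lambda\ge1$. In particular, these sets are disjoint.

### 2.1 Basic properties

The next lemma is proved in Appendix A.

**Lemma 1.** *The chain $(X,\ell)$ converges from every initial state to a unique stationary law $\pi$. The following properties hold on the support of $\pi$.*

*(a) We have $Q(\ell+1)\le n-1$, so tasks only join pools with at most $\ell$ tasks. The process $Q(\ell+2)$ can only increase when the threshold decreases, and then it takes the previous value of $Q(\ell+1)$.*

*(b) No deficit increases at an arrival. A threshold decrease reduces every positive deficit. If a pool with a positive deficit receives a task, then its deficit is reduced unless the threshold increases.*

*(c) Just before and just after a threshold increase, only the pool receiving the task can have a positive deficit. An interval of time on which a given deficit is positive contains at most one threshold increase.*

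Unless stated otherwise, probabilities refer to the stationary system. The process $S$ is an $M/M/\infty$ queue, so $S$ is Poisson with mean $n\lambda$. Put
$$
\varphi(x):=x\log x-x+1,\qquad I_\lambda(x):=\lambda\varphi(x/\lambda).
$$
For fixed $\lambda$, the upper tail of $S$ at $nx+O(1)$ is $e^{-nI_\lambda(x)+o(n)}$ if $x\ge\lambda$. The same holds for the lower tail if $0<x\le\lambda$. We will also use that
$$
P(\text{some task is present at both times } t \text{ and } t+n)\le n\lambda e^{-n}. \tag{1}
$$

The expected number of arrivals that find a given condition on the past satisfied is $n\lambda$ times the time integral of its probability. We refer to this as *counting arrivals*. For example, let $F_m$ be the stationary rate of increases from $m-1$ to $m$, which equals the rate of decreases from $m$ to $m-1$. An increase to $m$ requires $S\ge(n-1)m$, and thus
$$
\sum_{m\ge M}F_m\le n\lambda\,P\big(S\ge(n-1)M\big). \tag{2}
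$$

Finally, a set of states $A$ is entered and left at the same rate. This rate is at most $E[(n\lambda+S)\mathbf 1_A]$, so the Cauchy–Schwarz inequality gives
$$
P(A\text{ is visited during }[0,t])\le\pi(A)+3n\lambda t\sqrt{\pi(A)}. \tag{3}
$$

### 2.2 An auxiliary blocking system

In the *blocking system with capacity $m\ge1$*, each pool holds at most $m$ tasks. A new task joins a uniformly chosen pool that is not full, and is lost if all pools are full. The deficit $D_i=m-X_i$ increases at rate $m-D_i$ and, if positive, decreases at rate $n\lambda/N$.

We denote the stationary law by $\pi_m$ and set
$$
p_n(m,\lambda):=\pi_m(N\ge\beta n).
$$
The total number of tasks forms an Erlang loss system. Under $\pi_m$ it is therefore Poisson with mean $n\lambda$, conditioned to be at most $nm$. The next lemma is also proved in Appendix A.

**Lemma 2.** *The blocking system has the following properties.*

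*(a) Its deficits are stochastically nondecreasing in the initial deficits and in $m$, and nonincreasing in $\lambda$. They dominate the deficits of the learning system while the threshold stays at $m$, if they do so initially. Moreover, $p_n(m+1,(m+1)\lambda/m)\ge p_n(m,\lambda)$.*

*(b) From any initial state, its law at time $t$ is within $2nme^{-t}$ of $\pi_m$ in total variation.*

*(c) If at most $k$ initial deficits are positive, then for all $t\ge0$,*
$$
P(N(t)\ge\beta n)\le\frac{p_n(m,\lambda)}{\pi_m(\text{at least }k\text{ pools are empty})}.
$$
*For $k=1$ the denominator is at least $[n(\lambda+m)]^{-m}$.*

*(d) If $m\ge\lambda$, then $p_n(m,\lambda)\ge e^{-2n}$.*

For $\lambda<m$, let $\mathcal E_{m,\lambda}$ be the unique law on $\{0,\dots,m\}$ that has mean $\lambda$ and weights proportional to $a^j/j!$ for some $a>0$. This is the equilibrium found in [7, Example 1]. The following two propositions are proved in Appendix B.

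**Proposition 1.** *Fix $0<\lambda<m$. Under $\pi_m$, the empirical distribution of $X_1,\dots,X_n$ converges in probability to $\mathcal E_{m,\lambda}$. Furthermore, the limit*
$$
V_m(\lambda):=-\lim_{n\to\infty}\frac1n\log p_n(m,\lambda)
$$
*exists and is finite.*

**Proposition 2.** *If $\alpha\ge1/2$ and $\lambda=m-w/2$, then $V_m(\lambda)<I_\lambda(m)$.*

## 3 Selection of the threshold

In this section $\lambda$ is fixed and $n\to\infty$. We define the critical loads and state the results in Section 3.1. We discuss the choice of $\alpha$ in Section 3.2, and we prove the selection theorem in Section 3.3.

### 3.1 Critical loads

For $m>\lambda$, we may think of $I_\lambda(m)$ as the cost of raising the threshold to $m$, and of $V_m(\lambda)$ as the cost of lowering it again. This suggests setting $\lambda_0^*:=0$ and
$$
\lambda_m^*:=\sup\{\lambda\in(0,m):V_m(\lambda)<I_\lambda(m)\}\quad\text{for } m\ge1.
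$$
In the blocking system $S\le\alpha nm$ implies $N\ge\beta n$. Hence $V_m(\lambda)=0$ for $\lambda<\alpha m$, and $\lambda_m^*\ge\alpha m$. By Lemma 2(a), the difference $V_m(\lambda)-I_\lambda(m)$ is strictly increasing in $\lambda\in(0,m)$. Therefore
$$
V_m(\lambda)<I_\lambda(m)\ \text{ if }\lambda<\lambda_m^*,\qquad V_m(\lambda)>I_\lambda(m)\ \text{ if }\lambda_m^*<\lambda<m. \tag{4}
$$

**Theorem 1.** *Fix $\alpha\in(0,1)$ and suppose that $\lambda_m^*<\lambda<\lambda_{m+1}^*$ for some $m\ge0$. There exists $c>0$ such that*
$$
P(\ell\ne m)\le e^{-cn}\quad\text{for all large enough } n.
$$
*If $\lambda<m$, then the empirical distribution of $X_1,\dots,X_n$ converges in probability to $\mathcal E_{m,\lambda}$. If $\lambda\ge m$, then $m=\lfloor\lambda\rfloor$ and the limit is the balanced law, which is supported on $\{m,m+1\}$ and has mean $\lambda$.*

The next result locates the critical loads. Part (a) shows in particular that they increase strictly to infinity, so Theorem 1 covers every noncritical load. We make no claim at the critical loads themselves.

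**Theorem 2.** *The following statements hold for every $\alpha\in(0,1)$.*

*(a) The ratio $\lambda_m^*/m$ is nondecreasing in $m\ge1$, and $\lambda_1^*=e^{-1}\alpha^{-\alpha/(1-\alpha)}$.*

*(b) For all $m\ge1$ we have $m-\lambda_m^*>(1-\alpha)/2$.*

*(c) If $\alpha\ge1/2$, then $m-\lambda_m^*\le(1-\alpha)/(2\alpha)$ for all $m\ge1$.*

*(d) As $m\to\infty$, we have $m-\lambda_m^*\to(1-\alpha)/(2\alpha)$.*

*Proof of (a)–(c).* Let $\lambda<\lambda_m^*$ and $a:=(m+1)/m$. By Lemma 2(a) and (4),
$$
V_{m+1}(a\lambda)\le V_m(\lambda)<I_\lambda(m)\le aI_\lambda(m)=I_{a\lambda}(m+1).
$$
Thus $\lambda_{m+1}^*\ge a\lambda_m^*$.

In the blocking system, $N\ge\beta n$ implies $S\le n(m-\beta)$, and the two events coincide if $m=1$. Hence $V_m(\lambda)\ge I_\lambda(m-\beta)$ for $m-\beta<\lambda<m$, with equality if $m=1$. Solving $I_\lambda(\alpha)=I_\lambda(1)$ for $\lambda$ completes the proof of (a).

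The function $I_\lambda$ and its derivative vanish at $\lambda$, and $I_\lambda''(x)=1/x$ is strictly decreasing. So $I_\lambda(m-\beta)>I_\lambda(m)$ at $\lambda=m-\beta/2$, and by continuity also for slightly smaller $\lambda$. This gives (b). Part (c) follows from Proposition 2. ∎

Part (d) is proved in Section 4.3.

### 3.2 Tuning of the learning scheme

Suppose that $\lambda\in(\lambda_m^*,m)$ is noncritical, and start the system empty with $\ell=0$. Then $S(t)$ is stochastically smaller than in stationarity. Counting arrivals shows that, for any $\varepsilon>0$, the threshold stays below $m$ until time $e^{n(I_\lambda(m)-\varepsilon)}$ with probability tending to one. Yet the stationary threshold is at least $m$ with probability tending to one. Theorems 1 and 2 therefore have the following consequence.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and consider noncritical loads.*

*(a) If $\lambda\in\bigcup_{m\ge2}(\lambda_m^*,m)$, then the limits $n\to\infty$ and $t\to\infty$ of the law of the threshold do not commute for an initially empty system with $\ell=0$. In addition, the limiting steady state is not balanced. This set of loads has asymptotic density $\min\{1,w/2\}$ in $(0,\infty)$.*

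*(b) If $\alpha\ge1/2$, then the limiting stationary threshold is $\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil$. It equals $\lfloor\lambda\rfloor$ whenever $\lfloor\lambda\rfloor+1-\lambda>w/2$.*

Part (b) gives, in steady state, the guarantee for which [7] needs the bound $\lambda_{\max}$. The estimates of Theorem 2 are also tight when $\alpha$ is near one. For the value $\alpha=0.97$ used in [7, Figure 3], they give $0.0150<m-\lambda_m^*<0.0155$ for every $m\ge1$.

### 3.3 Proof of the selection theorem

The first lemma rules out thresholds that are too high. It is nonasymptotic, and we will use it again when $\lambda$ grows with $n$.

**Lemma 3.** *Let $M\ge\lambda$ be an integer, and put $p:=p_n(M,\lambda)$, $b:=2n+\log(4nM)$ and $t:=n+(b+1)\lceil4n/p\rceil$. Then*
$$
P(\ell\ge M)\le(1+3n\lambda t)\,P\big(S\ge(n-1)M\big)+(n\lambda+1)e^{-n}.
$$

*Proof.* Write $r:=P(S\ge(n-1)M)$. We discard three events.

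- Some update in $(0,t]$ results in a threshold of at least $M$. By (2), this has probability at most $2n\lambda tr$.
- We have $S\ge nM$ at some time in $[0,t]$. Counting arrivals bounds the probability by $(1+n\lambda t)r$.
- Some task is present at both times $0$ and $n$. This is covered by (1).

Suppose that none of these occurs and that $\ell(t)\ge M$. Then the threshold has a constant value $m\ge M$ on $[0,t]$. Since $S<nm$, every new task joins a pool with fewer than $m$ tasks. Consequently no pool has more than $m$ tasks at time $n$. On $[n,t]$ the system thus coincides with a blocking system of capacity $m$ in which no arrival finds $N\ge\beta n$.

Split $[n,t]$ into $\lceil4n/p\rceil$ blocks of length $b+1$. Whatever the state of the blocking system at the start of a block, Lemma 2(a), (b) and (d) show that $N\ge\beta n$ after $b$ units of time with probability at least
$$
p-2nMe^{-b}\ge p/2.
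$$
Departures cannot reduce $N$, and an arrival occurs in the next unit of time with probability at least $1/2$. Hence, the probability that no block contains an arrival finding $N\ge\beta n$ is at most $(1-p/4)^{4n/p}\le e^{-n}$. ∎

*Proof of Theorem 1.* We have $\lambda<\lambda_{m+1}^*<m+1$. Lemma 3 with $M=m+1$ and (4) show that $P(\ell>m)$ is exponentially small.

Next we bound $P(\ell<m)$ for $m\ge1$. Put $p:=p_n(m,\lambda)$ and $r:=P(S\ge nm)$. We claim that
$$
p/r\quad\text{and}\quad F_{m+1}/r\quad\text{are exponentially small in } n. \tag{5}
$$
If $\lambda<m$, this follows from (2), (4) and $I_\lambda(m+1)>I_\lambda(m)$. If $\lambda\ge m$, then $r$ is bounded away from zero. In this case (5) follows from (2) and
$$
p\le \frac{P(S\le n(m-\beta))}{P(S\le nm)}=e^{-n[I_\lambda(m-\beta)-I_\lambda(m)]+o(n)}.
$$

Let $t:=n+n^2\lceil2n/r\rceil$, which is $e^{O(n)}$. If $\ell(t)<m$, then one of the following events occurs.

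(i) *The threshold exceeds $m$ somewhere in $[-n^2,t]$.* The probability is at most $P(\ell>m)+(t+n^2)F_{m+1}$.

(ii) *The threshold is below $m$ throughout $[0,t]$.* Outside the event in (1), Lemma 1(a) then gives $\max_iX_i\le m$ and $Q(m)<n$ on $[n,t]$. Thus $S<nm$ on this interval. Split it into blocks of length $n^2$, and count the tasks that arrive in a block and are still present at its end. These counts are independent Poisson variables with mean $n\lambda(1-e^{-n^2})$. For large $n$, each is at least $nm$ with probability at least $r-n\lambda e^{-n^2}\ge r/2$. So (ii) has probability at most $(n\lambda+1)e^{-n}$.

(iii) *Event (i) fails, and the threshold decreases from $m$ to $m-1$ in $(0,t]$.* Consider the $n^2$ units of time before such a decrease. Either they contain no update, or the last update in them is an increase to $m$. After an increase we have $N\le1$ by Lemma 1(c). We dominate the deficits by those of a blocking system, and apply Lemma 2(b) in the first case and Lemma 2(c) in the second. Counting arrivals, the expected number of such decreases is at most
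$$
n\lambda t\,\big(p+2nme^{-n^2}\big)+n\lambda(t+n^2)\cdot n^3\lambda\,[n(\lambda+m)]^m\,p .
$$

All three bounds are exponentially small by (5), which proves the first claim.

By (3), the threshold equals $m$ throughout $[0,2n]$ with probability tending to one. If $\lambda<m$, the same is true of the condition $S<nm$. As in Lemma 3, the system then coincides with a blocking system on $[n,2n]$, outside the event in (1). Lemma 2(b) and Proposition 1 give the limit $\mathcal E_{m,\lambda}$.

If $\lambda\ge m$, then (1) and Lemma 1(a) show that $\max_iX_i(2n)\le m+1$ with probability tending to one. The average deficit is zero if $m=0$. Otherwise it tends to zero in probability by Lemma 2(a) and (b), because $S/n\to m$ under $\pi_m$. Since $u\to\lambda$ in the learning system, the limit is the balanced law. ∎

## 4 Large server pools

We now let the load depend on $n$, keeping $\alpha$ fixed. We assume that
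$$
\lambda\to\infty\quad\text{and}\quad\lambda\le n^K\ \text{ for some constant } K, \tag{6}
$$
where $n\to\infty$, possibly along a subsequence.

### 4.1 Hysteresis

The learning scheme never observes the average occupancy $u$. Nevertheless, its updates are asymptotically determined by the path of $u$.

**Theorem 3.** *Assume (6) and fix $\varepsilon>0$. There exists $c>0$ such that, for all large enough $n$, the stationary system has the following properties throughout $[0,e^{cn}]$ with probability at least $1-e^{-cn}$.*

*(a) We have $\ell-w-\varepsilon\le u\le\ell+1+\varepsilon$.*

*(b) Whenever the state is in $\mathcal U$, we have $|u-(\ell+1)|\le\varepsilon$.*

*(c) Whenever the state is in $\mathcal D$, we have $|u-(\ell-w)|\le\varepsilon$.*

In words, the threshold rises to $m$ when $u$ reaches $m$, and it falls below $m$ again when $u$ reaches $m-w$.

The proof is given in Appendix C, and rests on the following idea. Since $N$ hardly exceeds $\beta n$, the deficits are approximately dominated by independent $M/M/1$ queues with load $\beta$. A fraction $\beta$ of these queues is busy, and their mean length is $w$. In a state of $\mathcal D$, the fraction of positive deficits touches this upper bound. We show that this forces the entire distribution of the deficits to match the bound, so the average deficit is close to $w$.

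### 4.2 Stationary law of the threshold

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Suppose that $\lambda\to\infty$ and $\lambda/n\to\sigma^2$ with $0\le\sigma<\infty$. Let $m$ be an integer depending on $n$ such that $m-\lambda\to b\in\mathbb R$.*

*(a) If $\sigma>0$, then*
$$
P(\ell\ge m)\to\frac{\int_{(b-w)/\sigma}^{b/\sigma}[1-\Phi(x)]\,e^{x^2/2}\,dx}{\int_{(b-w)/\sigma}^{b/\sigma}e^{x^2/2}\,dx},
\qquad
F_m\to\left(\sqrt{2\pi}\int_{(b-w)/\sigma}^{b/\sigma}e^{x^2/2}\,dx\right)^{-1}.
$$

*(b) If $\sigma=0$, then $P(\ell\ge m)$ tends to one if $b<w/2$, and to zero if $b>w/2$.*

By passing to subsequences, (b) yields $P(\ell=\lfloor\lambda+w/2\rfloor)\to1$ whenever $1\ll\lambda\ll n$ and $\lambda+w/2$ stays away from the integers.

*Proof.* Define
$$
f(s):=P(\ell\ge m\mid S=s),\qquad r_s:=\frac{1}{n\lambda P(S=s)}.
$$
The process $S$ crosses between $s$ and $s+1$ at rate $1/r_s$ in each direction. Among the arrivals that find $S<s$, let $J(s)$ be the rate of those that lower the threshold from $m$, minus the rate of those that raise it to $m$. Balancing the flows into and out of $\{\ell\ge m,\ S\le s\}$ gives the exact identity
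$$
f(s+1)-f(s)=r_sJ(s). \tag{7}
$$

Fix $\varepsilon\in(0,w/3)$. Let $s_-:=\lfloor n(m-w-\varepsilon)\rfloor$ and $s_+:=\lceil n(m+\varepsilon)\rceil$, and consider the sets of integers
$$
\mathcal O:=\{s_-\le s<s_+\},\qquad\mathcal I:=\{n(m-w+\varepsilon)\le s\le n(m-\varepsilon)\}.
$$
Write $y_s:=s/n-\lambda$, which is bounded on $[s_-,s_+]$. Stirling's formula gives, uniformly on this interval,
$$
r_s=\sqrt{\frac{2\pi}{n\lambda}}\,\exp\left\{\frac n{2\lambda}\big(y_s^2+o(1)\big)+o(1)\right\}. \tag{8}
$$
In particular, $r_s$ and $1/P(S=s)$ are $e^{o(n)}$.

Apply Theorem 3 with $\varepsilon/2$. By its part (a), the events $\{\ell\ge m,\ S\le s_-\}$ and $\{\ell<m,\ S\ge s_+\}$ have exponentially small probability. Hence $f(s_-)\to0$ and $f(s_+)\to1$. By parts (b) and (c), up to exponentially small rates, decreases from $m$ occur only when $|u-m+w|\le\varepsilon/2$, and increases to $m$ only when $|u-m|\le\varepsilon/2$. Thus, uniformly in $s$,
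$$
J(s)=F_m\theta_s+O(e^{-cn}),\qquad\text{where } 0\le\theta_s\le1\text{ and }\theta_s=1\text{ on }\mathcal I,
$$
for some $c>0$. Set $a_s:=F_m\theta_sr_s$. Summing (7), and then averaging over $S$, we obtain
$$
\sum_{s\in\mathcal O}a_s=1+o(1),\qquad P(\ell\ge m)=\sum_{s\in\mathcal O}a_sP(S>s)+o(1). \tag{9}
$$

Suppose that $\sigma>0$, and use the variable $x=(s-n\lambda)/\sqrt{n\lambda}$. By (8), the sums of $r_s$ over $\mathcal I$ and $\mathcal O$ are Riemann sums. They converge to the integrals of $\sqrt{2\pi}e^{x^2/2}$ over
$$
\left[\frac{b-w+\varepsilon}{\sigma},\frac{b-\varepsilon}{\sigma}\right]\quad\text{and}\quad\left[\frac{b-w-\varepsilon}{\sigma},\frac{b+\varepsilon}{\sigma}\right],
$$
respectively. The sums of $r_sP(S>s)$ converge similarly, with an additional factor $1-\Phi(x)$. Each sum in (9) lies between $F_m$ times the corresponding sums over $\mathcal I$ and $\mathcal O$. Letting $\varepsilon\to0$ proves (a).

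Suppose that $\sigma=0$ and $b<w/2$. Choose $\varepsilon$ so small that $w-b-3\varepsilon>b^++2\varepsilon$. For large $n$, at least $\varepsilon n-1$ points of $\mathcal I$ satisfy $|y_s|\ge w-b-3\varepsilon$. In contrast, the $O(n)$ points of $\mathcal O$ with $y_s\ge-\varepsilon$ satisfy $|y_s|\le b^++2\varepsilon$. Since $n/\lambda\to\infty$, (8) and (9) give
$$
\sum_{s\in\mathcal O:\,y_s\ge-\varepsilon}a_s=o\Big(F_m\sum_{s\in\mathcal I}r_s\Big)=o(1).
$$
For the remaining points, $P(S>s)\to1$ uniformly by Chebyshev's inequality. So $P(\ell\ge m)\to1$.

If $b>w/2$, choose $\varepsilon$ such that $b-3\varepsilon>(w-b)^++2\varepsilon$. The same comparison, now with the right end of $\mathcal I$, shows that the points with $y_s\le\varepsilon$ have vanishing total weight. For the remaining points $P(S>s)\to0$ uniformly, and so $P(\ell\ge m)\to0$. ∎

### 4.3 Limit of the critical loads

*Proof of Theorem 2(d).* Fix $b\ne w/2$ and choose noncritical loads $\lambda(m)$ such that $m-\lambda(m)\to b$. Let $k(m)$ be the threshold selected by Theorem 1 at load $\lambda(m)$. Choose an increasing sequence $n(m)\ge m^2$ such that $P(\ell=k(m))\ge3/4$ in the system with $n(m)$ pools and load $\lambda(m)$.

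Theorem 4(b) applies to this sequence. If $b<w/2$, then $k(m)\ge m$ for all large $m$, which means that $\lambda_m^*<\lambda(m)$. If $b>w/2$, then $k(m)<m$ and $\lambda_m^*>\lambda(m)$ for all large $m$. Letting $b$ approach $w/2$ from both sides completes the proof. ∎

## Appendix A Proofs of various results

*Proof of Lemma 1.* Observe the threshold at the successive times when the system empties, and call its values $L_k$. The first arrival of a cycle lowers a positive threshold, and an increase to $m$ requires $S\ge m$. Thus $L_{k+1}\le\max\{L_k-1,M_k\}$, where $M_k$ is the maximum of $S$ over the cycle.

The variables $M_k$ are independent and identically distributed with finite mean. Hence the drift of $L_k$ at level $l$ is at most $-1+E(M_k-l+1)^+$, which is below $-1/2$ for large $l$. Also, the value zero can be reached from every level, through cycles that contain one task. By Foster's criterion and Wald's identity, the empty state with $\ell=0$ is positive recurrent and is reached almost surely from every state. This proves the first claim.

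We next show that all states reachable from this one satisfy
$$
Q(\ell+1)\le n-1\quad\text{and}\quad Q(\ell+2)\le\alpha n.
$$
Departures preserve these inequalities. For arrivals there are three cases.

- An arrival without an update finds $Q(\ell+1)\le n-2$, and it leaves $Q(\ell+2)$ unchanged.
- At an increase, the new value of $Q(\ell+1)$ is the old value of $Q(\ell+2)$.
- At a decrease, the new value of $Q(\ell+1)$ is at most $\alpha n+1\le n-2$. The new value of $Q(\ell+2)$ is the old value of $Q(\ell+1)$, which is at most $\alpha n$.

This proves (a). It also shows that $Q(\ell+1)\le n-2$ right after every update.

At an increase, $n-1$ pools already have at least $\ell+1$ tasks. The remaining pool receives the task and keeps its deficit. This gives the first part of (c), and (b) follows because the other arrivals are immediate. Finally, while some deficit is positive, $Q(\ell+1)$ cannot grow between updates. So after one update, the system cannot return to $\mathcal U$ while that deficit stays positive. ∎

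*Proof of Lemma 2.* We use the standard coupling in which two processes make the same jump at the largest possible rate. It preserves $D\le D'$ under the following condition: whenever $D\le D'$ and $D_i=D_i'$, coordinate $i$ increases no faster and decreases no slower in $D$ than in $D'$.

Since $D\le D'$ implies $N\le N'$, this condition holds for the first comparisons in (a). With a constant threshold $m$, a deficit of the learning system increases at rate $X_i\mathbf 1\{X_i\le m\}\le m-D_i$, so the condition holds there too. For the last claim of (a), slow down the system with parameters $(m+1,(m+1)\lambda/m)$ by the factor $(m+1)/m$. Its deficits then decrease at rate $n\lambda/N$ and increase at rate $m-D_im/(m+1)\ge m-D_i$.

For (b), couple the system with one whose deficits all start at $m$. The total difference $Z:=\sum_i(D_i'-D_i)$ has drift at most $-Z$. Hence the two systems differ at time $t$ with probability at most $nme^{-t}$. Applying this also to a stationary initial state gives (b).

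For (c), note that every state with at least $k$ empty pools dominates a permutation of the given initial deficits. The event $\{N(t)\ge\beta n\}$ is increasing and symmetric, so averaging over $\pi_m$ gives the inequality. Now uniformize at rate $n(\lambda+m)$. In each step, with probability at least $1/[n(\lambda+m)]$, pool 1 loses a task if it has one and stays empty otherwise. Considering $m$ consecutive steps gives the bound for $k=1$.

For (d), consider an interval of length $1/\lambda$. It contains no arrival with probability $e^{-n}$. Given this, each full pool independently loses a task with probability $1-e^{-m/\lambda}>e^{-1}$. So $N=n$ at the end of the interval with probability at least $e^{-2n}$, from any state. ∎

## Appendix B Large deviations of the blocking system

We use the following result of Borkar and Sundaresan [2, Theorem 2.1 of the arXiv version], stated here in forward time.

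> Consider $n$ particles on a finite irreducible directed graph. Each particle jumps along an edge $(j,k)$ at rate $a_{jk}(y)$, where $y$ is the empirical distribution. Assume that these rates are Lipschitz and bounded away from zero, and that the mean-field equation has a unique, globally asymptotically stable equilibrium $y^*$. Then the stationary laws of $y$ satisfy a large deviation principle with speed $n$ and a good rate function $R$. The value $R(\xi)$ is the infimum of
> $$\int_{-\infty}^0\sum_{(j,k)}y_j(t)\,a_{jk}(y(t))\,\varphi\!\left(\frac{l_{jk}(t)}{a_{jk}(y(t))}\right)dt$$
> over paths of probability vectors from $y(-\infty)=y^*$ to $y(0)=\xi$ that solve the forward equation with rates $l_{jk}(t)$.

Fix $\lambda<m$. Let $y_d$ be the fraction of pools with deficit $d$, and set $Y:=1-y_0$ and $H:=\sum_d dy_d$. Define
$$
y_d^*:=\mathcal E_{m,\lambda}(m-d),\qquad \eta:=\min\{y_m^*,\beta\}/2.
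$$
In the *regularized system*, positive deficits decrease at rate $\lambda/\max\{Y,\eta\}$ instead of $\lambda/Y$. Its rates are Lipschitz and bounded away from zero.

In terms of the tails $s_d:=\sum_{j\ge d}y_j$, its mean-field equation is the case $z\equiv1$ of
$$
\dot s_d=\frac{m-d+1}{z(t)}(s_{d-1}-s_d)-\frac{z(t)\lambda}{\max\{s_1,\eta\}}(s_d-s_{d+1}),\qquad1\le d\le m. \tag{10}
$$
The right-hand side is nondecreasing in $s_j$ for $j\ne d$, and nonincreasing in $z>0$. The set of tail vectors is closed under coordinatewise maxima. Hence Kamke's comparison principle applies [10]: if $s(0)\le s'(0)$ and $z\ge z'$, then $s(t)\le s'(t)$ for all $t$.

*Proof of Proposition 1.* Consider an equilibrium of (10) with $z\equiv1$. The number of tasks in a pool then has a truncated Poisson law with parameter $a=\lambda/\max\{Y,\eta\}$, and its mean is $aY\le\lambda$. Therefore
$$
mY\ge H\ge m-\lambda\ge my_m^*>m\eta.
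$$
It follows that the mean is exactly $\lambda$, so the equilibrium is $y^*$.

The solutions that start from the smallest and largest tail vectors are monotone in time, and thus converge to $y^*$. They enclose all other solutions, so $y^*$ is globally asymptotically stable. Hence the quoted theorem applies to the regularized system. Its stationary laws also concentrate at $y^*$, because their limit points are invariant under the mean-field flow.

By the coupling of Lemma 2, the stationary deficits of the regularized system dominate those of the blocking system. In both systems the expected average deficit tends to $m-\lambda$. So the expected fraction of pools where they differ vanishes, which proves the first claim.

Let $p:=p_n(m,\lambda)$, and let $\tilde p\ge p$ be the corresponding probability for the regularized system. We show that they have the same exponential rate. Run the stationary regularized system on $[0,t]$ with $t=n^2$, and suppose that $N(t)\ge\beta n$. Outside $\{N<\eta n\}$ the two systems have the same rates. Paths that avoid this set contribute at most $p+2nme^{-t}$, by Lemma 2(b).

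Any other path leaves the set for a last time, and then has fewer than $\eta n+1$ positive deficits. By the first claim, at least $\eta n+1$ pools are empty with $\pi_m$-probability at least $1/2$ for large $n$. Jumps occur at rate at most $n(\lambda+m)$, so Lemma 2(c) yields
$$
p\le\tilde p\le p+2nme^{-n^2}+2n^3(\lambda+m)p.
$$
Together with Lemma 2(d), this shows that $\log(\tilde p/p)=o(n)$.

Let $V:=\inf\{R(y):Y\ge\beta\}$. The large deviation upper bound gives $\tilde p\le e^{-nV+o(n)}$. For the converse, uniformize the regularized system at rate $n(\lambda+m)$. While $N<\beta n$, a step increases $N$ with probability at least $\vartheta:=\alpha m/(\lambda+m)$. With $k:=\lceil\varepsilon n\rceil$, stationarity and the lower bound for open sets give
$$
(k+1)\tilde p\ge\vartheta^kP(Y>\beta-\varepsilon)\ge\vartheta^ke^{-nV+o(n)}.
$$
Letting $\varepsilon\to0$ shows that $V_m(\lambda)$ exists and equals $V$. It is finite by Lemma 2(d). ∎

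*Proof of Proposition 2.* We construct a path from $y^*$ to $\{Y\ge\beta\}$ that costs less than $I_\lambda(m)$. Put $\zeta:=\lambda/m\in(0,1)$. For small $\delta>0$, let $z(t):=1-\delta e^t$ and define $T$ by $z(T)=\zeta$. The path rests at $y^*$ until time zero, at no cost, and solves (10) on $[0,T]$.

*Monotonicity.* Comparison with the constant solution gives $s(h)\ge s(0)$ for $h\ge0$. Since $z(t+h)\le z(t)$, a second comparison gives $s(t+h)\ge s(t)$. Thus all tails are nondecreasing in time, and $Y>\eta$ along the path.

*Cost.* The mean occupancy $u=m-H$ solves $\dot u=\lambda z-u/z$. The function $\lambda z$ solves the same equation, and so
$$
0\le u(t)-\lambda z(t)\le\lambda\delta e^{-t}.
$$
Using $\dot z=z-1$, the cost per unit of time is
$$
\lambda\varphi(z)+u\varphi(1/z)=\frac{d}{dt}\lambda\varphi(z)+(u-\lambda z)\varphi(1/z).
$$
The total cost is therefore at most $\lambda\varphi(\zeta)+\lambda\delta\varphi(1/\zeta)$. Writing $\zeta=e^{-x}$, we have
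$$
\varphi(1/\zeta)-\varphi(\zeta)=2(x\cosh x-\sinh x)>0.
$$
So for small $\delta$ the cost is less than $\lambda\varphi(1/\zeta)=I_\lambda(m)$.

*Endpoint.* Since the tails are nondecreasing, so is $\sum_d\binom d2y_d$. Its derivative at time $T$ gives
$$
\frac1\zeta\Big(mH-\sum_dd^2y_d\Big)\ge\frac{\zeta\lambda}{Y}(H-Y).
$$
By the Cauchy–Schwarz inequality, $\sum_dd^2y_d\ge H^2/Y$. Hence, at time $T$,
$$
Y\ge\frac{H(H+\lambda\zeta^2)}{mH+\lambda\zeta^2}.
$$
As $\delta\to0$ we have $H(T)\to H_0:=m(1-\zeta^2)=w(1+\zeta)/2$. The right-hand side then tends to $H_0(1-\zeta^2+\zeta^3)/(H_0+\zeta^3)$. This limit exceeds $\beta=w/(1+w)$ if and only if
$$
1+\zeta-\zeta^2-2\zeta^3+\zeta^4-w\zeta^2(1-\zeta^2)>0.
$$
The assumption $\alpha\ge1/2$ means that $w\le1$. So the left-hand side is at least $(1-\zeta)(1+2\zeta-2\zeta^3)$, which is positive. Thus $Y(T)>\beta$ for small $\delta$, and $V_m(\lambda)\le R(y(T))<I_\lambda(m)$. ∎

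## Appendix C Proof of the hysteresis theorem

We assume (6) throughout. An event is *negligible* if its probability is at most $e^{-cn}$ for some $c>0$ and all large $n$. Its complement holds *with overwhelming probability*, abbreviated w.o.p. By (3), a property of the state that holds w.o.p. also holds w.o.p. throughout $[-n,0]$.

### C.1 Construction with Poisson clocks

Fix $\gamma\in(1,2)$ with $\gamma^2\beta<1$. Each proof below may choose $\gamma$ as close to one as it needs. A state is *regular* if
$$
\ell+1\le\gamma\lambda\quad\text{and}\quad N\le\gamma\beta n.
$$

We realize the stationary system on $[-n,0]$ by drawing its initial state from $\pi$ and driving it with independent Poisson clocks, defined on the whole line. Different proofs use different clocks, which is legitimate because their conclusions only concern the law of the system. For a clock $B$, we write $B(s)$ for its number of points in $[-s,0]$.

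- *Departure clocks* $B_i$ have rate $\gamma\lambda$. At a point of $B_i$, pool $i$ loses a task with probability $\min\{X_i/(\gamma\lambda),1\}$. Further departures occur at rate $(X_i-\gamma\lambda)^+$.

- *Assignment clocks* $C_i$ have rate $\lambda/(\gamma\beta)$. At a point of $C_i$, if the state is regular and $D_i>0$, then a task arrives and joins pool $i$. These arrivals have total rate at most $n\lambda$, and they are uniform over the pools with a positive deficit. Further arrivals make up the rate $n\lambda$ and follow the dispatching rule.

For $d\ge0$, let $s_d$ now denote the fraction of pools with $X_i\le\ell-d$. The average deficit is $H=\sum_{d\ge1}s_d$.

### C.2 Upper bounds for the deficits

**Lemma 4.** *The state is regular w.o.p.*

*Proof.* Apply Lemma 3 with $M=\lceil(1+\gamma)\lambda/2\rceil$. There $t=e^{O(n)}$ by Lemma 2(d), while $P(S\ge(n-1)M)\le e^{-cn\lambda}$ for some $c>0$. Hence $\ell+1\le\gamma\lambda$ w.o.p., and we may assume this throughout $[-n,0]$.

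To bound $N$, we use the clocks $B_i$ and an independent arrival process $A$ of rate $n\lambda$. If the state stays in $\mathcal D$ throughout $[-n,0]$, then every arrival lowers the threshold. This forces $A(n)\le\gamma\lambda$, which is negligible.

Otherwise, suppose that the state at time zero is in $\mathcal D$, and consider the last entrance into $\mathcal D$. At that time $N<\beta n+1$, and every later arrival reduces all positive deficits. Suppose that $D_i$ was zero at the entrance and is positive at time zero. If it last became positive at time $-s$, then $B_i(s)>A(s)$. Thus
$$
N(0)\le\beta n+1+\#\{i:B_i(s)>A(s)\text{ for some }s\ge0\}.
$$

Let $\tau:=(\gamma-1)\beta/(8\lambda)$. An exponential martingale bound shows that, w.o.p., $A(s)\ge n\lambda s/2$ for all $s\ge\tau$. Given such a path of $A$, the events counted above are independent. Each has probability at most
$$
P(B_i(\tau)\ge1)+P\Big(\sup_{s\ge\tau}\frac{B_i(s)}s>\frac{n\lambda}2\Big)\le\frac{(\gamma-1)\beta}4+\frac4n,
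$$
by the maximal inequality for the reverse martingale $B_i(s)/s$. Hoeffding's inequality now gives $N(0)\le\gamma\beta n$ w.o.p. ∎

**Lemma 5.** *For every $\delta>0$, the following hold w.o.p.:*
$$
s_d\le\beta^d+\delta\ \text{ for all } d\ge0,\qquad H\le w+\delta,\qquad\max_iD_i\le\delta n.
$$

*Proof.* Use the clocks $B_i$ and $C_i$. The variables
$$
G_i:=\sup_{s\ge0}[B_i(s)-C_i(s)]
$$
are independent, with $P(G_i\ge d)=(\gamma^2\beta)^d$.

Assume that all states in $[-n,0]$ are regular and that $D_i(0)>0$. Let $[-s,0]$ be the maximal subinterval of $[-n,0]$ on which $D_i>0$. By Lemma 1(b) and (c), on this interval $D_i$ increases only at points of $B_i$. It decreases at every point of $C_i$, with at most one exception, caused by a threshold increase.

If $s=n$, then $B_i(n)-C_i(n)\ge-\gamma\lambda$. This is negligible, even after a union bound over $i$, because the mean is a negative constant times $n\lambda$. If $s<n$, then $D_i(0)\le G_i+1$. Moreover, $D_i(0)\le G_i$ unless pool $i$ received the task at the last threshold increase before time zero.

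So the deficits are bounded by the $G_i$, apart from one unit in one pool. Choose $\gamma$ close to one and apply Cramér's theorem to the $G_i$ and to their tail indicators. Since $s_d$ is nonincreasing in $d$, only finitely many values of $d$ need to be considered. The bound on the maximum follows from a union bound. ∎

### C.3 The state at a threshold decrease

Consider a walk on $\{-1,0,1,\dots\}$ that moves up at rate one and, when positive, moves down at rate $1/\beta$. Let $g_t(d)$ be the probability that it is positive at time $t$ when started at $d$, and put
$$
\Delta_t(d):=g_t(d)-g_t(d-1)\quad\text{for } d\ge0.
$$
Driving two walks with the same clocks shows that
$$
\Delta_t(d)>0\ \text{ for } t>0,\qquad\sum_{d\ge0}\Delta_t(d)\le1,\qquad\Delta_t(1)\ge e^{-(1+1/\beta)t}.
$$
The law on $\{0,1,\dots\}$ with tails $\beta^d$ is stationary for the walk. Hence, with $Z_i:=\max\{\ell-X_i,-1\}$, summation by parts gives
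$$
\Lambda_t:=\beta-\frac1n\sum_ig_t(Z_i)=\sum_{d\ge0}\Delta_t(d)(\beta^d-s_d). \tag{11}
$$

Let $E_t$ be the event that the threshold is constant and the state is regular on $[0,t/\lambda]$, and that the state at time $t/\lambda$ is in $\mathcal D$.

**Lemma 6.** *Let $\kappa>0$, and let $\gamma$ be close enough to one, depending only on $\kappa$ and $\beta$. For all $t\in(0,4]$ and every initial state with $\Lambda_t\ge\kappa$, the probability of $E_t$ is at most $e^{-\kappa^2n/2}$.*

*Proof.* Let $W_i$ start at $Z_i(0)$, move up at the points of $B_i$ and, when positive, move down at the points of $C_i$. These walks are independent. While the state is regular and the threshold is constant, $Z_i$ increases only at points of $B_i$ and, when positive, decreases at every point of $C_i$. Hence $Z_i\le W_i$, and $E_t$ implies that at least $\beta n$ of the walks are positive at time $t/\lambda$.

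With time measured in units of $1/\lambda$, the two rates of $W_i$ differ from $1$ and $1/\beta$ by at most $(\gamma-1)(1+1/\beta)$ in total. So the expected fraction of positive walks is at most
$$
\beta-\kappa+4(\gamma-1)(1+1/\beta)\le\beta-\kappa/2.
$$
Hoeffding's inequality completes the proof. ∎

**Lemma 7.** *The following events are negligible.*

*(a) The state at time zero is in $\mathcal D$, and an update occurred in $(-4/\lambda,0]$.*

*(b) The state is in $\mathcal D$ and $s_d\le\beta^d-\varepsilon$, where $d\ge0$ and $\varepsilon\in(0,1)$ are fixed.*

*Proof.* By Lemmas 4 and 5, we may assume that all states in $[-n,0]$ are regular and satisfy $s_j\le\beta^j+\delta$ for all $j$. Here $\delta$ and $\gamma-1$ can be arbitrarily small.

(a) Right after an update, we have $s_j\le\beta^{j+1}+\delta$ for all $j\ge1$. Indeed, a decrease reduces all positive deficits, and an increase leaves $N\le1$. By (11), the state after the update satisfies
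$$
\Lambda_t\ge\alpha\beta e^{-4(1+1/\beta)}-\delta=:\kappa\quad\text{for all } t\le4,
$$
and $\kappa>0$ for small $\delta$. If the last update before time zero occurs at $-t/\lambda$, then the event in (a) requires that it is followed by a time-shifted copy of $E_t$. The expected number of arrivals in $(-4/\lambda,0]$ is $4n$. So Lemma 6 and the strong Markov property bound the remaining probability by $4ne^{-\kappa^2n/2}$.

(b) Let $t:=\varepsilon/8$. By (a), we may assume that there is no update in $[-t/\lambda,0]$. Since $S$ is reversible, the numbers of arrivals and of departures in this interval are both Poisson with mean $tn$. Their sum is at most $\varepsilon n/2$ w.o.p. Each of these jumps changes $s_d$ by at most $1/n$. On the event in (b), the state at time $-t/\lambda$ therefore has $s_d\le\beta^d-\varepsilon/2$. By (11), it satisfies
$$
\Lambda_t\ge\Delta_t(d)\varepsilon/2-\delta.
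$$
This is positive for small $\delta$, and Lemma 6 applies. ∎

### C.4 Pools above the threshold

It remains to exclude that a few pools hold many tasks in excess of the threshold.

**Lemma 8.** *For every $\varepsilon>0$ there exists an integer $L\ge1$ such that $\sum_i(X_i-\ell-L)^+\le\varepsilon n$ w.o.p.*

*Proof.* By Lemma 7(a) and counting arrivals, w.o.p. consecutive decreases in $[-n,0]$ are at least $4/\lambda$ apart. The threshold just before time $-s$ is then at most $\ell(0)+1+\lambda s/4$ for all $s\le n$. By (1), we may also assume that all tasks present at time zero arrived in $[-n,0]$.

Construct the system with independent clocks $B_i'$ of rate $\lambda/2$. At each point of $B_i'$, pool $i$ loses a task if $X_i\ge\lambda/2$, and further departures make up the rate $X_i$. Put $\bar\ell:=\max\{\ell(0),\lambda/2\}$.

Suppose that $X_i(0)>\bar\ell$, and let $-s$ be the time of the last arrival to pool $i$. By Lemma 1(a), $X_i(-s)\le\bar\ell+2+\lambda s/4$. From then on $X_i>\lambda/2$, so every point of $B_i'$ is a departure. Therefore
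$$
(X_i(0)-\bar\ell)^+\le G_i':=2+\sup_{s\ge0}\big[\lambda s/4-B_i'(s)\big].
$$
The $G_i'$ are independent. Their common law has an exponential tail and does not depend on $n$ or $\lambda$.

By Cramér's theorem, $u\le\bar\ell+EG_1'+1$ w.o.p. Since also $u\ge3\lambda/4$ w.o.p., and $\lambda\to\infty$, we get $\bar\ell=\ell(0)$ w.o.p. Now choose $L$ with $E(G_1'-L)^+<\varepsilon$ and apply Cramér's theorem again. ∎

*Proof of Theorem 3.* It suffices to prove that (a), (b) and (c) hold w.o.p. at time zero. Then (3) extends them to $[0,e^{cn}]$ for small enough $c$. We use the identity
$$
u=\ell-H+\frac1n\sum_i(X_i-\ell)^+. \tag{12}
$$
Choose $L$ as in Lemma 8 for $\varepsilon/3$, and let $\delta:=\varepsilon/(3L)$.

The lower bound in (a) follows from (12) and Lemma 5. For the upper bound, Lemma 7(b) with $d=0$ shows that, w.o.p., all states of $\mathcal D$ visited in $[-n,0]$ satisfy $Q(\ell+1)\le\delta n$. If this interval contains a decrease, then $Q(\ell+2)\le\delta n$ at time zero, by Lemma 1(a). If it contains none, then $Q(\ell+2)=0$ at time zero, outside the event in (1). Hence, w.o.p.,
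$$
u\le\ell+1+\frac{L\,Q(\ell+2)}n+\frac\varepsilon3\le\ell+1+\varepsilon.
$$

In a state of $\mathcal U$, all pools but one have at least $\ell+1$ tasks. Thus $u\ge\ell+1-(1+\max_iD_i)/n$, and (b) follows from Lemma 5 and (a).

For (c), note that $\sum_{d\ge1}\beta^d=w$. Applying Lemma 7(b) to finitely many values of $d$, we see that w.o.p. the state is either outside $\mathcal D$, or satisfies $H\ge w-\varepsilon/3$ and $Q(\ell+1)\le\delta n$. In the latter case, (12) and Lemma 8 give
$$
u\le\ell-w+\frac\varepsilon3+L\delta+\frac\varepsilon3=\ell-w+\varepsilon.
$$
Together with (a), this proves (c). ∎
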